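# The Optimal Degree in the S-Lemma for Univariate Polynomials with Several Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wong and Zhang proved an S-lemma for univariate polynomials with one regular constraint, using multipliers whose degrees grow like the product of the degrees of the data. They asked about several constraints. We prove an S-lemma for any number of nonconstant univariate polynomials and determine its exact worst-case degree for every prescribed list of degrees. This degree is less than the sum of the degrees of the data. No regularity is needed once the certificate includes a condition on its real zeros. When the constraints have only simple real zeros, the multiplier of the objective can be taken strictly positive within the same bound. A sharp bound is also obtained for strict polynomial matrix inequalities with prescribed even degree bounds.

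*Key words:* S-lemma, nonnegative polynomials, degree bounds, Gaussian quadrature

## 1. Introduction

An S-lemma compares the following two statements about real polynomials $f,g_1,\dots,g_k$. In this paper there is a single real variable.

**Statement 1.** *$f\ge0$ on $K=\{x\in\mathbf R: g_1(x)\ge0,\dots,g_k(x)\ge0\}$.*

**Statement 2.** *There are polynomials $\lambda_0,\dots,\lambda_k$, nonnegative on $\mathbf R$ and not all zero, such that*
$$\sigma:=\lambda_0f-\sum_{i=1}^k\lambda_ig_i\ \ge\ 0\quad\text{on }\mathbf R.\tag{1}$$

For quadratic functions and one strictly feasible constraint, Yakubovich [15] showed that constant multipliers suffice; see the survey [11]. For higher degrees, the starting point is a result of He, Wong and Zhang.

**Theorem 1** ([5, Theorems 5 and 6]). *If $k=1$ and $\gcd(g_1,g_1')=1$, then Statements 1 and 2 are equivalent. When $f$ and $g_1$ have only real zeros and degrees $2m$ and $2n$, one can take $\deg\lambda_0\le2m(n-1)$ and $\deg\lambda_1\le2n(m-1)$.*

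The case $k\ge2$ is left open in [5]. Several other results bear on it. Stengle's Positivstellensatz [13] gives certificates that involve products of the constraints, and the general degree bounds of Lombardi, Perrucci and Roy [9] are towers of exponentials. Kuhlmann, Marshall and Schwartz [8] obtain certificates of degree $\deg f$, but they replace the $g_i$ by the natural generators of $K$ and all their products. Scheiderer [12] and Augustin [1] describe univariate quadratic modules with bounded feasible set by local conditions. The existence of multipliers for $k\ge2$ can be derived from that theory, so the main issue is their degree.

With $\lambda_0\equiv1$, the degree cannot be bounded in terms of the degrees of the data [8, Example 4.4]. Henrion and Safey El Din [6] recently showed that the resulting relaxations on compact sets converge at the sharp rate $O(r^{-2})$ in the order $r$. Jindal and Zalar [7] obtain degree $\deg f+c$, even for operator-valued $f$, for saturated descriptions of compact sets. Their constant $c$ depends on the constraints themselves.

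We show that a free multiplier $\lambda_0$ leads to an exact answer. Throughout, $k\ge1$ and $f,g_1,\dots,g_k$ are nonconstant. Put $g_0=-f$ and $e_i=\deg g_i$. Let $s=\sum_{i=0}^k\lfloor e_i/2\rfloor$, let $o$ be the number of odd $e_i$, and define
$$N=\begin{cases}2s-2,&o=0,\\ 2s,&o=1,\\ 2s+1,&o\ge2.\end{cases}\tag{2}$$
Thus $e_0\le N<e_0+\dots+e_k$.

Theorem 2 says that Statement 1 holds if and only if (1) has a solution with all terms of degree at most $N$ and with $\lambda_0+\sigma>0$ wherever $f\ne0$. It also says that if $\lambda_0>0$ is attainable in some degree, then it is attainable in degree $N$. Theorem 3 shows that $N$ is optimal for every list $(e_0,\dots,e_k)$. In the situation of Theorem 1, the two bounds become $2n-2$ and $2m-2$. Theorem 4 treats matrix constraints.

The proof writes a separating functional as a quadrature rule and counts negative squares. Comparing a localizing form with the atoms of a measure is an idea of Curto and Fialkow [4]. Blekherman, Smith and Velasco [2] used point evaluations and signatures to bound multiplier degrees on curves, without inequality constraints. The local orders in Section 2 are of the kind used in [1]. What we add is a count that handles all constraints together, including their common zeros, and gives the optimal degree.

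## 2. Definition of certificates and levels

We write $\mathbf R[x]_n$ for the polynomials of degree at most $n$, with $\mathbf R[x]_n=\{0\}$ for $n<0$. The order of vanishing of $p$ at $a$ is $\operatorname{ord}_ap$.

**Definition 1.** A *certificate* is a tuple $(\lambda_0,\dots,\lambda_k)$ as in Statement 2. Its *degree* is $\max_i\deg(\lambda_ig_i)$, and $\sigma$ always denotes the polynomial in (1).

**Definition 2.** For polynomials $p_i\in\mathbf R[x]_{e_i}$, let $M_n(p)$ be the set of all sums $\tau+\sum_i\lambda_ip_i$, where $\tau\in\mathbf R[x]_n$ and $\lambda_i\in\mathbf R[x]_{n-e_i}$ are nonnegative on $\mathbf R$. Unless otherwise specified, $e_i=\deg p_i$. The tuple $g$ in $M_n(g)$ includes $g_0=-f$.

Suppose that Statement 1 holds. Then
$$Z=\{x\in\mathbf R: g_i(x)\ge0\text{ for }i=0,\dots,k\}$$
is the finite set of zeros of $f$ in $K$.

**Definition 3.** The *level* $\mu_a$ of $a\in Z$ is the least integer $\mu$ for which one of the following holds, with indices in $\{0,\dots,k\}$:

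- (E) some $g_i$ has even order $\mu$ at $a$ and is negative on both sides of $a$;
- (O) some $g_i,g_j$ have odd orders at $a$, the larger being $\mu$, and are negative on opposite sides of $a$.

We fix such a polynomial or pair for $\mu=\mu_a$ and call them the *witnesses* at $a$. Put $W=\prod_{a\in Z}(x-a)^{\mu_a}$.

Here "on a side" refers to points close to $a$. Since $Z$ is finite, some $g_i$ is negative on each side of $a$, so $\mu_a$ exists. Since all $g_i(a)\ge0$, we have $\mu_a\ge1$.

## 3. Technical preparations

The *gaps* of a nonempty finite set $Y\subset\mathbf R$ are the components of $\mathbf R\setminus Y$.

**Lemma 1 (Gaps).** *Let $p\ne0$ be nonnegative on $Y$. If $p$ takes a negative value in $b$ bounded gaps and $u$ unbounded gaps, then $2b+u\le\deg p$.*

*Proof.* For small $\epsilon>0$, the polynomial $p+\epsilon$ is positive on $Y$ and still takes negative values in these gaps. Hence it has at least $2b+u$ zeros. □

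The next lemma is a form of the classical solution of the truncated Hamburger problem; compare [3].

**Lemma 2 (Quadrature).** *Let $D\ge0$ and $n\in\{2D,2D+1\}$. Let $L$ be a linear functional on $\mathbf R[x]_n$ with $L(q^2)\ge0$ for $q\in\mathbf R[x]_D$. Then*
$$L(p)=\sum_{\nu=1}^m w_\nu p(x_\nu)+\alpha\,[x^{2D}]p+\beta\,[x^{2D+1}]p,$$
*where $[x^j]$ extracts a coefficient, the real nodes $x_\nu$ are distinct, $w_\nu>0$, $\alpha\ge0$, and $\beta=0$ for even $n$. The representation can be chosen as follows.*

- *(Q1) If the form $L(q^2)$ is singular, then $m\le D$, and $m\le D-1$ when $\alpha>0$.*
- *(Q2) If it is definite and $n$ is even, then $m=D$ and $\alpha>0$.*
- *(Q3) If it is definite and $n$ is odd, then $m=D+1$ and $\alpha=\beta=0$.*

*Proof.* We use Gaussian quadrature [14] in the following form. Suppose that $L(q^2)$ is positive definite on $\mathbf R[x]_{m-1}$, and that $\pi$ is monic of degree $m$ with $L(\pi q)=0$ for all $q\in\mathbf R[x]_{m-1}$. Then $\pi$ has $m$ distinct real zeros, and on $\mathbf R[x]_{2m-1}$ the functional $L$ is a positive combination of the evaluations at these zeros.

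Taking $m=D+1$ gives (Q3). Taking $m=D$ gives (Q2), with $\alpha=L(\pi^2)$.

In the singular case, let $\pi$ be monic of least degree $m\le D$ with $L(\pi^2)=0$. By the Cauchy–Schwarz inequality, any null vector of the form is orthogonal to $\mathbf R[x]_D$. If $m=D$, the quadrature rule is therefore exact in degree $2D$, and $\alpha=0$.

If $m<D$, the identity $(x^{i+1}\pi)^2=x^i\pi\cdot x^{i+2}\pi$ shows inductively that $x^i\pi$ is null for $m+i\le D-1$. So $L$ kills all multiples of $\pi$ of degree at most $2D-1$, and the rule is exact in that degree. Finally, $\alpha=L((x^{D-m}\pi)^2)\ge0$. □

**Lemma 3 (Inertia).** *Let $E:\mathbf R[x]_n\to\mathbf R^\ell$ list the first one or two Taylor coefficients at each of finitely many distinct points of $\mathbf R\cup\{\infty\}$. At $\infty$ these are the coefficients of $x^n$ and $x^{n-1}$. If a quadratic form $Q$ on $\mathbf R^\ell$ has $\eta\ge1$ negative eigenvalues and $Q\circ E\ge0$, then $\eta\le\ell-n-1$.*

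*Proof.* For $n<0$ this follows from $\eta\le\ell$. Otherwise $E$ has full rank, by Hermite interpolation. It is not surjective, because $\eta\ge1$. Its image is thus a subspace of dimension $n+1$ on which $Q\ge0$. □

The following proposition is the main step. Its degree bounds $e_i$ need not be attained.

**Proposition 1.** *Let $p_i\in\mathbf R[x]_{e_i}$ be finitely many nonzero polynomials. Put $\gamma_i=[x^{e_i}]p_i$ and $d_i=\lfloor e_i/2\rfloor$, and let $s\ge\sum_id_i$ be any integer. Suppose that $T=\{x:p_i(x)\ge0\text{ for all }i\}$ is finite, and that each $a\in T$ has a crossing pair, that is, indices $i,j$ with $p_i(a)=p_j(a)=0$ and $p_i'(a)p_j'(a)<0$. Assume one of the following:*

- *(A) $\gamma_i\gamma_j<0$ for some $i,j$ with $e_i,e_j$ odd, and $n=2s+1$;*
- *(B) there is no such pair, $\gamma_j<0$ for some $j$ with $e_j$ even, and $n=2s$.*

*Then every polynomial in $\mathbf R[x]_n$ that vanishes on $T$ lies in $M_n(p)$. In case (B), moreover, $|T|\le s$.*

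*Proof.* **Step 1: separation.** Put $t=|T|$ and $D=s-t$. If $T\neq\emptyset$, some $p_i$ takes a negative value in each gap of $T$, so Lemma 1 gives $t-1\le s$. In case (B), $p_j$ takes negative values in both unbounded gaps, and we get $t\le s$. Hence $D\ge-1$ in case (A) and $D\ge0$ in case (B).

Let $T_i=\{a\in T:p_i(a)=0\}$ and $t_i=|T_i|$. Define
$$\Pi=\prod_{a\in T}(x-a),\qquad \Pi_i=\prod_{a\in T_i}(x-a),\qquad h_i=p_i/\Pi_i^2 .$$
The poles of $h_i$ are simple and lie in $T_i$. For a crossing pair at $a$, the two residues at $a$ have opposite signs. Since $n-2t\ge-1$,
$$V:=\{P/\Pi^2:P\in\mathbf R[x]_n,\ P|_T=0\}=\mathbf R[x]_{n-2t}\oplus\operatorname{span}\{(x-a)^{-1}:a\in T\}.$$

Let $\theta_i=1$ if we are in case (B) and $e_i$ is odd, and let $\theta_i=0$ otherwise. Put
$$n_i=D-d_i+t_i-\theta_i .$$
Let $C\subset V$ be the convex cone generated by the functions $q^2$ with $q\in\mathbf R[x]_D$ and $h_iq^2$ with $q\in\mathbf R[x]_{n_i}$. We have $\Pi^2h_iq^2=(q\Pi/\Pi_i)^2p_i$ and $2(n_i+t-t_i)\le n-e_i$. So $\Pi^2C\subset M_n(p)$, and it suffices to prove $C=V$.

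Suppose that $C\neq V$. Then some linear functional $L\ne0$ on $V$ is nonnegative on $C$. Apply Lemma 2 to its restriction to $\mathbf R[x]_{n-2t}$. If $D=-1$, take $m=\alpha=\beta=0$ and regard this as (Q3). A functional on $V$ that kills all polynomials is a combination of residues. Therefore
$$L(\varphi)=\sum_{\nu=1}^m w_\nu\operatorname{CT}_{x_\nu}\varphi+\sum_{a\in T}c_a\operatorname{Res}_a\varphi+\alpha[x^{2D}]\varphi+\beta[x^{2D+1}]\varphi.\tag{3}$$
Here $\operatorname{CT}_y$ is the constant term of the Laurent expansion at $y$, and the last two coefficients are those of the polynomial part of $\varphi$. Call a real point a *support point* if it is a node, or a point $a\in T$ with $c_a\ne0$.

**Step 2: local forms.** By (3), $L(h_iq^2)$ is a sum of local quadratic forms in Taylor coefficients of $q$. At real points they are as follows.

- At a node $y=x_\nu\notin T_i$, the form is $w_\nu h_i(y)q(y)^2$.
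- At a support point $a\in T_i$ that is not a node, it is $c_a(\operatorname{Res}_ah_i)q(a)^2$.
- At a node $a=x_\nu\in T_i$, it is $2w_\nu(\operatorname{Res}_ah_i)q(a)q'(a)+\text{const}\cdot q(a)^2$. This is indefinite when the residue is nonzero.

Let $z_i$ be the number of points of $T_i$ that are not support points. The direct sum of these forms has $m+t_i-z_i$ variables. Let $\eta_i$ be its number of negative eigenvalues.

At infinity, with $u=[x^{n_i}]q$ and $v=[x^{n_i-1}]q$, the form is
$$Q_i^\infty=\begin{cases}\alpha\gamma_iu^2,&e_i\text{ even},\\ 0,&e_i\text{ odd, case (B)},\\ (\beta\gamma_i+\alpha\gamma_i')u^2+2\alpha\gamma_iuv,&e_i\text{ odd, case (A)},\end{cases}$$
for some constant $\gamma_i'$. Let $\ell_i\in\{0,1,2\}$ be the number of variables that occur in it, and let $\eta_i^\infty$ be its number of negative eigenvalues. Put $\epsilon_i=\ell_i-\eta_i^\infty+\theta_i$. By inspection, $\epsilon_i\in\{0,1\}$. Also, $\epsilon_i=0$ whenever $\theta_i=0$ and $Q_i^\infty$ is negative semidefinite.

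Let $I=\{i:\eta_i+\eta_i^\infty\ge1\}$ and $\Delta=D-m$. Lemma 3 gives
$$\eta_i+z_i\le d_i-(\Delta+1-\epsilon_i)\qquad(i\in I).\tag{4}$$

The hypotheses supply negative eigenvalues in three ways.

1. At a node outside $T$, some $h_i$ is negative.
2. At a support point $a\in T$, at least one member of a crossing pair has a negative eigenvalue. Both do if $a$ is a node.
3. If $(\alpha,\beta)\ne(0,0)$, then at least one member of every pair as in (A) has a negative eigenvalue at infinity, and both do if $\alpha>0$. In case (B), the index $j$ has one.

Since $L\ne0$, it follows that $I\ne\emptyset$.

**Step 3: counting.** Let $Y=T\setminus\bigcup_{i\in I}T_i$. By item 2, $Y$ contains no support point. Each point of $T\setminus Y$ that is not a support point is counted by some $z_i$ with $i\in I$. Together with items 1 and 2, this yields
$$\sum_{i\in I}(\eta_i+z_i)\ge m+t-|Y|=s-\Delta-|Y|.$$
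Combining this with (4), we obtain
$$|Y|\ \ge\ \sum_{i\notin I}d_i+\Gamma,\qquad\text{where }\ \Gamma=\sum_{i\in I}(\Delta+1-\epsilon_i)-\Delta.\tag{5}$$

We claim that $\Gamma\ge1$, except possibly in case (B) with $j\notin I$, where $\Gamma\ge0$.

Under (Q3), we have $\Delta=-1$ and all $\epsilon_i=0$, so $\Gamma=1$. Otherwise $\Delta\ge0$ and each summand of $\Gamma$ is at least $\Delta$. Thus $\Gamma\ge0$, and $\Gamma\ge1$ as soon as $\epsilon_i=0$ for some $i\in I$. There are four possibilities.

- In case (B), $\epsilon_j=0$.
- In case (A) with $\alpha=\beta=0$, all $\epsilon_i$ vanish.
- In case (A) with $\alpha=0\ne\beta$, the member $i$ of the pair with $\beta\gamma_i<0$ lies in $I$ and has $\epsilon_i=0$.
- In case (A) with $\alpha>0$, (Q1) gives $\Delta\ge1$ and item 3 gives $|I|\ge2$. Hence $\Gamma\ge\Delta\ge1$.

This proves the claim.

**Step 4: the set $Y$ is too large.** A crossing pair at a point of $Y$ lies outside $I$. So on each side of each point of $Y$, some $p_i$ with $i\notin I$ is negative.

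Suppose first that there is a support point $y$. Then $y\notin Y$, and every $p_i$ with $i\notin I$ is nonnegative on $Y\cup\{y\}$. This set has $|Y|$ bounded gaps, each with an endpoint in $Y$. Lemma 1 gives $|Y|\le\sum_{i\notin I}d_i$. In case (B) with $j\notin I$ the inequality is strict, because $p_j$ takes negative values in both unbounded gaps. This contradicts (5).

Suppose now that there is no support point. Then $(\alpha,\beta)\ne(0,0)$, so $\Gamma\ge1$ by item 3 and the claim. Hence $Y$ is nonempty and has at least $\sum_{i\notin I}d_i$ bounded gaps. By Lemma 1, each $p_i$ with $i\notin I$ must take negative values in exactly $d_i$ of them.

Some such $p_i$ also takes a negative value in the right unbounded gap. Lemma 1 then forces $\deg p_i=e_i=2d_i+1$, and $p_i\ge0$ on the left unbounded gap. So $\gamma_i<0$. In the same way, the left unbounded gap gives an index $i'\notin I$ with $e_{i'}$ odd and $\gamma_{i'}>0$. We are therefore in case (A), and item 3 puts $i$ or $i'$ in $I$. This is a contradiction. □

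## 4. Proof of the S-lemma for several constraints

**Theorem 2 (S-lemma).** *Let $k\ge1$, let $f,g_1,\dots,g_k$ be nonconstant, and let $N$ be given by (2).*

*(a) Statement 1 holds if and only if there is a certificate of degree at most $N$ with $\lambda_0(x)+\sigma(x)>0$ for every real $x$ such that $f(x)\ne0$.*

*(b) The following are equivalent:*

- *(i) some certificate, of any degree, has $\lambda_0>0$ on $\mathbf R$;*
- *(ii) Statement 1 holds and $W$ divides $f$;*
- *(iii) some certificate of degree at most $N$ has $\lambda_0\ge1$ on $\mathbf R$.*

*(c) We have $f>0$ on $K$ if and only if some certificate of degree at most $N$ has $\sigma\ge1$ on $\mathbf R$.*

*Proof.* **Step 1: the easy implications.** If $x\in K$ and $f(x)<0$, then (1) forces $\lambda_0(x)=\sigma(x)=0$. This proves the "if" part of (a), and shows that (i) implies Statement 1. Clearly (iii) implies (i).

Assume (i) and let $a\in Z$. In the identity $\sigma+\sum_{i\ge0}\lambda_ig_i=0$, let $\mu$ be the least order at $a$ of a nonzero term. Then $\mu\le\operatorname{ord}_af$, and the Taylor coefficients of order $\mu$ cancel. If $\mu$ is even, some $\lambda_ig_i$ has a negative coefficient. If $\mu$ is odd, two terms $\lambda_ig_i$ have coefficients of opposite signs. Thus (E) or (O) holds with an order at most $\mu$, so $\mu_a\le\operatorname{ord}_af$. This proves (ii).

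From now on assume Statement 1. If $f\ge0$ on $\mathbf R$, the certificate $(1,0,\dots,0)$ settles (a) and (b), so we exclude this case.

**Step 2: removing multiple zeros.** For each $a\in Z$, divide each witness $g_i$ by $(x-a)^{2\lfloor\operatorname{ord}_a(g_i)/2\rfloor}$. Call the resulting polynomials $\tilde g_0,\dots,\tilde g_k$ and their degrees $\tilde e_i$. A witness of type (E) becomes negative at $a$, and witnesses of type (O) become a crossing pair. Hence
$$T:=\{x:\tilde g_i(x)\ge0\text{ for all }i\}=\{a\in Z:\mu_a\text{ is odd}\},$$
and every point of $T$ has a crossing pair. Put
$$H=\prod_{a\in Z}(x-a)^{\lfloor\mu_a/2\rfloor},\qquad\kappa=\deg H,\qquad\Pi=\prod_{a\in T}(x-a),\qquad\tilde N=N-2\kappa.$$
Then $W=H^2\Pi$. Each $g_i/\tilde g_i$ is a square dividing $H^2$, and at each $a$ some witness has order $\mu_a$. Consequently
$$H^2M_n(\tilde g)\subset M_{n+2\kappa}(g),\qquad\sum_i\lfloor\tilde e_i/2\rfloor\le s-\kappa.\tag{6}$$

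Let $\lambda^*=\prod_{a\in Z}(x-a)^{2\rho_a}$, where $\rho_a\ge0$ is the least integer with $2\rho_a+\operatorname{ord}_af\ge\mu_a$. Then $P^*=\lambda^*f/H^2$ is a polynomial vanishing on $T$. Since $f(a)=0$, we have $\rho_a\le\lfloor\mu_a/2\rfloor$. If $\rho_a>0$, a witness of order $\mu_a$ cannot be $g_0$. Therefore
$$\deg\lambda^*\le\sum_{i\ge1}(e_i-\tilde e_i).\tag{7}$$

**Step 3: applying Proposition 1.** We show that one of the following holds:

- (I) for some $n$ with $\max(2|T|,\,e_0-2\kappa)\le n\le\tilde N$, every polynomial in $\mathbf R[x]_n$ that vanishes on $T$ lies in $M_n(\tilde g)$;
- (II) $P^*\in M_{\tilde N}(\tilde g)$.

Since $Z$ is finite, some $g_i$ is negative near $+\infty$ and some $g_i$ is negative near $-\infty$. So either two of odd degree have leading coefficients of opposite signs, or one of even degree has a negative leading coefficient. Step 2 preserves the parities of the degrees and the leading coefficients.

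*Case 1: two of odd degree have leading coefficients of opposite signs.* Here $N=2s+1$. By (7), $\deg(\lambda^*f)\le e_0+2\sum_{i\ge1}\lfloor e_i/2\rfloor\le N$. Proposition 1(A), with $s-\kappa$ in place of $s$, gives (II).

*Case 2: $o\ge1$ and Case 1 fails.* Proposition 1(B), with $s-\kappa$, applies with $n=2s-2\kappa$. Some $e_j$ is even and at least $2$, so $e_0\le2s$. This gives (I).

*Case 3: $o=0$ and $f\le0$ on $\mathbf R$.* Then $g_0$ is never a witness and does not affect $T$. Apply Proposition 1(B) to $\tilde g_1,\dots,\tilde g_k$, with $s-\kappa-1$. This is allowed by (6), since $\tilde e_0=e_0\ge2$. It gives (I) with $n=\tilde N$.

*Case 4: $o=0$ and $f$ changes sign at a point $b$.* We move $b$ to infinity. Put
$$p_i(u)=u^{\tilde e_i}\tilde g_i(b+1/u).$$
If $\tilde g_i(b)\neq0$, give $p_i$ the even degree bound $\tilde e_i$, so that $\gamma_i=\tilde g_i(b)$. If $\tilde g_i(b)=0$, give it the odd bound $\tilde e_i-1$, so that $\gamma_i=\tilde g_i'(b)$. Let $\hat o$ be the number of odd bounds. We have $\hat o\ge1$ because $\tilde g_0(b)=0$. The numbers $d_i$ of Proposition 1 now sum to at most $s-\kappa-\hat o$.

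Some $p_i(0)$ is negative, since these values are the leading coefficients of the $\tilde g_i$. So the set where all $p_i\ge0$ is the image of $T\setminus\{b\}$ under $u=1/(x-b)$, and crossing pairs are preserved. If $b\in T$, the sign condition of (A) holds. If $b\notin T$, some $\tilde g_j(b)$ is negative, so that of (A) or (B) holds.

In case (A) we have $\hat o\ge2$, and we use $s-\kappa-2$, so that $n=\tilde N-1$. In case (B) we use $s-\kappa-1$, so that $n=\tilde N$. In both cases the multiplier of $p_i$ has even degree at most $\tilde N-\tilde e_i+1$, hence at most $\tilde N-\tilde e_i$.

Let $P\in\mathbf R[x]_{\tilde N}$ vanish on $T$, and in case (A) also at $b$. Proposition 1 gives $u^{\tilde N}P(b+1/u)\in M_n(p)$. Substituting $u=1/(x-b)$ and multiplying by $(x-b)^{\tilde N}$, we get $P\in M_{\tilde N}(\tilde g)$. The multipliers remain nonnegative because $\tilde N$ and all $\tilde e_i$ are even.

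In case (B), $b\notin T$ and so $2|T|\le\tilde N$. This gives (I). In case (A), some $\tilde g_i$ with $i\ge1$ vanishes at $b$, so $\tilde e_i\ge2$. Then (7) yields $\deg(\lambda^*f)\le\sum_ie_i-2=N$. Also, $P^*$ has odd order at $b$ and therefore vanishes there. This gives (II).

**Step 4: the certificates.** Under (I), the inclusion in (6) gives $-H^2\Pi^2\in M_N(g)$, say $-H^2\Pi^2=\tau+\sum_{i\ge0}\lambda_ig_i$. This is a certificate with $\sigma=\tau+H^2\Pi^2$, which is positive off $Z$.

Under (II), we have $\lambda^*f=\tau+\sum_{i\ge0}\lambda_ig_i$ in $M_N(g)$. Then $(\lambda^*+\lambda_0,\lambda_1,\dots,\lambda_k)$ is a certificate of degree at most $N$ whose first entry is positive off $Z$. Since $f$ vanishes on $Z$, part (a) follows.

If $W$ divides $f$, then $\lambda^*=1$, and both (I) and (II) give $f\in M_N(g)$. The last construction then yields (iii).

For (c), suppose that $f>0$ on $K$. As $K$ is closed and $f$ is nonconstant, $f-\epsilon>0$ on $K$ for some $\epsilon>0$. For $f-\epsilon$ we have $Z=\emptyset$ and $W=1$. The multipliers from (iii) form a certificate for $f$ with $\sigma\ge\epsilon$, and we rescale. Conversely, $\sigma\ge1$ gives $\lambda_0f\ge1$ on $K$. □

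**Corollary 1.** *Keep the assumptions of Theorem 2.*

1. *If each of $g_1,\dots,g_k$ has only simple real zeros, then Statement 1 holds if and only if there is a certificate of degree at most $N$ with $\lambda_0\ge1$.*
2. *Suppose that $K$ is the closure of $\{x:g_1(x)>0,\dots,g_k(x)>0\}$, as happens when $g_1\cdots g_k$ is squarefree. Then Statements 1 and 2 are equivalent, and degree $N$ suffices.*

*Proof.* For part 1, assume Statement 1 and let $a\in Z$. We check that $\mu_a\le\operatorname{ord}_af$. If $f\ge0$ near $a$, then $g_0$ satisfies (E). On any side of $a$ where $f<0$, some $g_i$ with $i\ge1$ is negative, and it has a simple zero at $a$. If this happens on one side only, then $g_0$ and $g_i$ satisfy (O). If it happens on both sides, then $\mu_a=1$. Now apply Theorem 2(b).

For part 2, if Statement 1 fails, then $g_0,\dots,g_k$ are all positive on some open interval. There (1) forces every $\lambda_i$ to vanish. The converse follows from Theorem 2(a). □

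Part 2 answers the question of [5] about $k\ge2$. For $k=1$, the bound $N$ reads
$$\deg\lambda_0\le2\left\lceil\tfrac{\deg g_1}{2}\right\rceil-2,\qquad\deg\lambda_1\le2\left\lceil\tfrac{\deg f}{2}\right\rceil-2.\tag{8}$$

## 5. Optimality of the degree and an extension of the S-lemma

The lower bound holds for all certificates, with no condition on their zeros, and it holds on an open set of instances.

**Theorem 3.** *Let $k\ge1$ and $e_0,\dots,e_k\ge1$. Among the tuples $(f,g_1,\dots,g_k)$ with these degrees, there is a nonempty open set on which $K\neq\emptyset$, $f>0$ on $K$, and every certificate has degree at least $N$.*

*Proof.* For integers $u\le v$, let $B_{u,v}=\prod_{l=u}^{v-1}(x-l)(x-l-1)$. This polynomial is nonnegative at all integers and positive outside $[u,v]$. If $u<v$, it is nonpositive on $[u,v]$. Put $d_i=\lfloor e_i/2\rfloor$. We first construct a limiting tuple $(p_0,\dots,p_k)$ in the role of $(g_0,\dots,g_k)$.

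*The case $o\ge2$.* Choose $j$ with $e_j$ odd, taking $j=0$ if possible. Put $m=s+1$ and cut $[1,m]$ into consecutive intervals $[u_i,v_i]$ of lengths $d_i$, with that of $j$ last. Define
$$p_j=(m-x)B_{u_j,m},\qquad p_i=(x-1)^{e_i-2d_i}B_{u_i,v_i}\quad(i\ne j).$$

*The case $o=0$.* Put $j=0$ and $m=s$. Cut $[1,m]$ in the same way, except that the last interval has length $d_j-1$. Define
$$p_j=(x-1)(m-x)B_{u_j,m},\qquad p_i=B_{u_i,v_i}\quad(i\ne j).$$

In both cases $\deg p_i=e_i$, and at every real point some $p_i$ is nonpositive. There is also a point where $p_1,\dots,p_k$ are all positive. Take any $x>m$ if $j=0$, and a noninteger point of $[u_0,v_0]$ otherwise.

Let $\sum_i\lambda_ip_i\le0$ with nonnegative $\lambda_i$, not all zero. Every $p_i$ with $i\ne j$ is positive on $(m,\infty)$, so $\lambda_j\ne0$. All $p_i$ are nonnegative at $1,\dots,m$, so $\lambda_jp_j$ vanishes at these points. Hence $\lambda_j$ has a multiple zero at each of them where $p_j>0$. There are $u_j-1$ such points when $o\ge2$, and $u_j-2$ when $o=0$. This gives $\deg(\lambda_jp_j)\ge2m-1$ and $\deg(\lambda_jp_j)\ge2m-2$, respectively. In each case the bound equals $N$.

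*The case $o=1$.* Lower one even $e_i$ by one and use the tuple $p$ constructed for the new list. Its certificates have degree at least $2s-1=N-1$. On the other hand, no tuple with the original degrees has a certificate of degree exactly $N-1$. Indeed, only one term can have odd degree, so $\sigma$ would have odd degree.

*Perturbation.* Let $n=N-2$ if $o=1$, and $n=N-1$ otherwise. Consider the tuples in $\prod_i\mathbf R[x]_{e_i}$ that have a certificate with $\lambda_i\in\mathbf R[x]_{n-e_i}$. They form a closed set, as one sees by normalizing $(\lambda_0,\dots,\lambda_k)$ and passing to a convergent subsequence. This set does not contain $p$. For small $\epsilon>0$ it therefore misses a neighborhood of the tuple
$$g_i=p_i-\epsilon(1+x^2)^{d_i}.$$

Here $\deg g_i=e_i$, the polynomials $g_1,\dots,g_k$ are simultaneously positive somewhere, and at every real point one of $g_0,\dots,g_k$ is negative. The last property says that $f=-g_0$ is positive on $K$. All three properties persist under small perturbations. For the last one, use the leading terms near $\pm\infty$ and compactness elsewhere. □

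The counting argument also applies to matrix constraints.

**Theorem 4.** *Let $k\ge1$ and $d_0,\dots,d_k\ge1$. Let $f\in\mathbf R[x]_{2d_0}$, and for $1\le i\le k$ let $G_i$ be a real symmetric $r_i\times r_i$ matrix polynomial of degree at most $2d_i$. Put $N'=2(d_0+\sum_{i\ge1}r_id_i)-2$. The following are equivalent:*

1. *$f(x)\ge0$ whenever all $G_i(x)$ are positive definite.*
2. *There are a polynomial $\lambda_0\ge0$ and symmetric matrix polynomials $\Lambda_i\succeq0$ on $\mathbf R$, not all zero, with $\deg\lambda_0\le N'-2d_0$ and $\deg\Lambda_i\le N'-2d_i$, such that $\lambda_0f-\sum_i\operatorname{tr}(\Lambda_iG_i)\ge0$ on $\mathbf R$.*

*For no choice of the $r_i$ and $d_i$ can $N'$ be lowered.*

*Proof.* That 2 implies 1 follows as in Corollary 1.

Assume 1, and put $G_0=-f$, $r_0=1$ and $D=N'/2$. Homogenize $G_i$ to degree $2d_i$. It then has a well-defined inertia at each point of the circle $\mathbf R\cup\{\infty\}$, with $G_i(\infty)=[x^{2d_i}]G_i$. The closed sets $E_i=\{y:G_i(y)\not\succ0\}$ cover $\mathbf R$, and hence the circle. By connectedness, either two of them meet or only one is nonempty. Conclusion 2 is invariant under real projective changes of variable, so in the first case we may assume that the two sets meet at $\infty$.

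Suppose that 2 fails. Consider the polynomials $q^2$ with $q\in\mathbf R[x]_D$, and $v^{\mathsf T}G_iv$ with $v\in\mathbf R[x]_{D-d_i}^{r_i}$, where $q$ and $v$ have coefficient norm one. Their convex hull is compact and does not contain $0$. So some linear functional $L$ is positive on all of them.

By (Q2), $L$ is a positive combination of evaluations at $D+1$ points $y$, one of which is $\infty$. The form $L(v^{\mathsf T}G_iv)$ is positive definite on a space of dimension $r_i(D-d_i+1)$. Hence the $D+1$ matrices $G_i(y)$ together have at most $r_id_i$ nonpositive eigenvalues.

If two of the sets $E_i$ meet at $\infty$, summing over $i$ gives $D+2\le\sum_{i\ge0}r_id_i=D+1$. If only $E_j$ is nonempty, we get $D+1\le r_jd_j\le D$. Both are impossible.

For optimality, take diagonal $G_i$ whose entries, together with $f$, come from Theorem 3. The diagonal entries of a matrix certificate form a scalar certificate. □

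## 6. Examples of applications

**Example 1 (A semidefinite test of fixed size).** Suppose that the constraints have only simple real zeros. By Corollary 1, Statement 1 for a given $f$ is equivalent to
$$(1+\lambda)f=\sigma+\sum_{i\ge1}\lambda_ig_i,$$
with nonnegative $\lambda,\sigma,\lambda_i$ and all terms of degree at most $N$. Through Gram matrices [10], this is a semidefinite feasibility problem with $k+2$ blocks of order at most $s+1$. It is built from the coefficients alone, with no root finding and no products of constraints.

For instance, let $f=x^3-x$, $g_1=x+1$, $g_2=x(x-1)$ and $g_3=c-x$, with $c\ge2$. With $\lambda_0\equiv1$, the required degree tends to infinity with $c$; see [8, Example 4.4] and [6, Example 1]. Here $N=5$, and for every $c$,
$$(x^2+1)f=x^2(x-1)^2g_1+(x+1)^2g_2.$$

**Example 2 (Minimization under degenerate constraints).** By Theorem 2(c), $\inf_Kf$ is the supremum of the numbers $\gamma$ for which $f-\gamma$ has a certificate of degree at most $N$ with $\sigma\ge1$. Each trial value of $\gamma$ is therefore decided by a semidefinite problem of fixed size, whatever the multiplicities of the zeros.

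For $f=1-x$ and $g_1=(1-x)^3(1+x)$, the relaxation of order $r\ge2$ with $\lambda_0\equiv1$ has error $1/(2r(r-1))$ by [6, Theorem 2], so it is never exact. Theorem 2(a) is realized in degree $N=4$ by
$$2(1-x)^2f-g_1=(1-x)^4.$$

## 7. Numerical illustrations

The example worked out in [5] is $f=(x+1)(x-3)(x-5)$ and $g_1=x(x-1)(x-6)(x-8)(x-9)$, with multipliers of degrees $8$ and $6$. By (8), degrees $4$ and $2$ suffice for every cubic and quintic satisfying Statement 1. This particular pair needs even less:
$$(x^2-8x+17)f-g_1=\left(3x^2-\tfrac{39}{2}x+9\right)^2+\left(\tfrac{47}{4}x^2-82x+174\right),$$
and the last quadratic has negative discriminant.

For three quadratics, $N=4$. Take $f=x^2-1$, $g_1=(x+1)(4x-1)$ and $g_2=(x-1)(4x+1)$. Constant multipliers fail, since evaluating (1) at $\pm1$ forces $\lambda_1=\lambda_2=0$. In degree $4$ we have
$$(8x^2+2)f=(x-1)^2g_1+(x+1)^2g_2.$$

Finally, keep $f=x^2-1$ and take $g_1=x(x+1)$ and $g_2=x(x-1)$. Then $2x^2f=(x-1)^2g_1+(x+1)^2g_2$, although $0\in K$ and $f(0)<0$. So for $k\ge2$, the conditions $\gcd(g_i,g_i')=1$ alone do not make Statement 2 imply Statement 1. The condition on zeros in Theorem 2(a) excludes this certificate.

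## 8. Conclusions

For nonconstant univariate polynomials, formula (2) gives the exact worst-case degree in the S-lemma, for any number of constraints. Multiple zeros cost no extra degree, and neither does a strictly positive $\lambda_0$ when one exists.

Two questions remain. First, our $\lambda_0$ depends on $f$, so (1) is bilinear when the coefficients of $f$ are decision variables. It would be useful to know the optimal degree of a multiplier that serves all $f$ at once. Second, Theorem 4 concerns strict matrix inequalities. We do not know whether its bound also suffices for an analogue of Theorem 2(a) with degenerate semidefinite constraints.
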